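\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\inter}{\operatorname{int}}

\begin{document}

\title{\bf Exact template matching in polynomial networks with imprecise fixed weights: a vote for chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a system that matches a template to a perturbed image
using only the scalar difference between their temporal codes. The
perturbation has $d$ unknown constant parameters, which lie in a
known box and enter the code in an arbitrary Lipschitz manner. We
construct a polynomial adaptation law with $2d+13$ variables. In the
absence of noise, and from an open set of initial states, its state
stays bounded, its estimates converge, and the mismatch tends to
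zero. The law needs no dead zone, no persistency of excitation, and
no knowledge of the Lipschitz constant or the integration time. Its
weights need no fine tuning: convergence remains exact when all
nonzero coefficients are changed independently by small amounts. The
mechanism is a chaotic subsystem that turns a one-dimensional search
into a space-filling one. Any three-dimensional polynomial flow with
a transverse homoclinic orbit in a trapping box can play this role,
for every $d$. Within our architecture chaos is also necessary: for
$d\geq2$ a smooth subsystem must have topological entropy at least
$d$ times the forgetting rate of its readout.
\end{abstract}

\section{Notational preliminaries}

The symbol $|\cdot|$ denotes the maximum norm. For a real number $a$
we write $a_+=\max\{a,0\}$, and $\|a\|_\Delta=(|a|-\Delta)_+$ is the
dead zone of width $\Delta$. Throughout, $\Theta=[-1,1]^d$ and
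$I=[-5/4,5/4]$.

A \emph{box} $B\subset\Real^n$ is a product of nondegenerate compact
intervals. It is \emph{trapping} for a vector field $G$ if $G$ points
strictly inward at each point of each closed face. The flow of $G$ is
denoted by $\Phi_u$. By $\mathcal H(G)$ we denote the topological
entropy of $\Phi_1$ on the largest invariant subset of $B$. Smooth
means $C^\infty$. A \emph{transverse homoclinic orbit} is an orbit
along which the stable and unstable manifolds of a hyperbolic
periodic orbit intersect transversally, other than the periodic orbit
itself.

\section{Introduction}

To recognize an object that has been rotated, shifted or blurred, a
system may apply the same perturbation to a stored template and
adjust its parameters until the two agree. Tyukin, Tyukina and van
Leeuwen \cite{TTL} studied this process for images encoded as
functions of time. They asked for an adjustment mechanism that is
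simple, is driven by the mismatch alone, and works for nonconvex
parametrizations. Their answer is a harmonic oscillator whose speed
is the mismatch passed through a dead zone. It sweeps the range of
one nonlinear parameter and comes to rest on a weakly attracting set
in the sense of Milnor \cite{Milnor}. They concluded that recurrent
networks with fixed weights could achieve invariant recognition by
approximating this prototype.

Two difficulties stand between the prototype and such a network. The
first is \emph{exactness}. With several nonlinear parameters the
oscillator is replaced by a dense trajectory \cite{TSNL}, as in
universal adaptive stabilization \cite{Martensson,Ilchmann}. A
Lipschitz trajectory misses almost every point of the parameter box,
so a tolerance has to be fixed in advance. Banks of observers
\cite{Chong} also guarantee a prescribed accuracy, and use many
copies of the model.

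The second difficulty is \emph{fine tuning}. The prototype is not
structurally stable, and a small error in its realization can make
the search creep past the correct value. The existence proof for
fixed-weight networks in \cite{TPL} deals with this by keeping the
search in permanent slow motion. Recognition is then approximate and
is guaranteed on time windows of a prescribed finite length. A
similar fragility is familiar from continuous attractors in
neuroscience \cite{Sagodi}.

For a single parameter that enters monotonically, integral feedback
removes both difficulties. The error vanishes because of how the
circuit is wired, and the precise values of its constants do not
matter. In biology this is called robust perfect adaptation
\cite{Yi}. We ask whether a finite circuit of sums and products can
have the same property for several parameters that enter in an
arbitrary Lipschitz manner.

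We show that it can, for constant parameters in a known box and
noise-free codes. Theorem \ref{thm:main} gives one wiring diagram for
each $d$, an open set of weights, and an open set of initial states.
For all of them the estimates converge and the mismatch tends to
zero, whatever the code. We know of no earlier polynomial adaptation
law with this property for $d\geq2$, even with exactly tuned weights.

The circuit contains a chaotic flow. The flow is started repeatedly
from a point determined by the search oscillator, and a discounted
integral of its output becomes the next estimate. Sensitive
dependence on the starting point makes this integral a space-filling
curve. Perturbing the weights changes the curve, but the new curve
still fills the box, and the adaptation loop needs nothing more.
Theorem \ref{thm:entropy} shows that, within this architecture, a
smooth flow of zero entropy cannot do the same job for $d\geq2$.

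Several ingredients are borrowed. Space-filling curves were used for
global optimization by Butz \cite{Butz}. That discounted sums along
chaotic orbits can raise dimension goes back to \cite{KMY}, and our
robust covering argument is of the kind introduced by Bonatti and
D\'iaz for blenders \cite{BD}. Alternating vector fields by a clock
is a standard device in analog computation \cite{Branicky,GCB}. A
search that slows down to overcome unknown constants appears in
\cite{Martensson,Ilchmann}. The invariant region that stops our
search is of the type studied in \cite{GTSN}. What has to be added is
a way for a bounded polynomial system to evaluate the curve in real
time, with an error that tends to zero although all its weights are
inexact.

Section \ref{sec:problem} states the problems, Section \ref{sec:main}
presents the law and the two theorems, and Section \ref{sec:disc}
discusses consequences and limitations. The proofs are in the
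appendices.

\section{Preliminaries and problem formulation}\label{sec:problem}

Let $f(t,\theta)$ be the temporal code of a template after a
perturbation with parameters $\theta\in\Real^d$. We call $f$
\emph{admissible} if it is measurable in $t$, the function
$f(\cdot,0)$ is bounded, and $f$ is Lipschitz in $\theta$ on bounded
sets, uniformly in $t\geq0$. This includes the codes
$\theta_1f_i(t,\theta_2)$ of \cite{TTL}. A code that is given only on
$\Theta$ can be extended by projecting its argument onto $\Theta$.

We suppose that the image is a perturbed copy of the template, with
an unknown constant $\theta\in\Theta$. Any other known box reduces to
$\Theta$ by an affine change of parameters. As in \cite{TTL}, the two
codes pass through leaky integrators:
\begin{equation}\label{eq:plant}
\dot\phi_0=-\frac{\phi_0}{\tau}+kf(t,\theta),\qquad
\dot\phi_1=-\frac{\phi_1}{\tau}+kf(t,\hth),\qquad e=\phi_0-\phi_1 .
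\end{equation}
An \emph{adaptation law} is a system $\dot z=F(z,e)$ in which the
estimate $\hth$ is a part of the state $z$. It has no access to $f$,
$\theta$, $k$ or $\tau$.

\begin{problem}[Exact matching]\label{pr:exact}
Find an adaptation law and an initial state such that, for every
admissible $f$, every $\theta\in\Theta$, all $k,\tau>0$ and all
$\phi_0(0),\phi_1(0)$,

1) the solution exists and is bounded on $[0,\infty)$;

2) $e(t)\to0$ as $t\to\infty$;

3) $\hth(t)$ has a limit as $t\to\infty$.
\end{problem}

The limit need not be $\theta$, since a symmetric template can match
an image in several ways. For the code
$f(t,\vartheta)=|\vartheta-\theta|$, however, requirements 2) and 3)
force $\hth(t)\to\theta$. A solution must therefore be able to
converge to every point of $\Theta$.

This rules out the searching dynamics of \cite{TTL,TSNL} when
$d\geq2$. There the nonlinear estimates are $H(\lambda(\sigma))$,
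where $\lambda(\cdot)$ is a fixed trajectory, $H$ is locally
Lipschitz, and $\sigma$ increases at a rate set by the error. The
possible limits are the points of one locally Lipschitz curve and at
most one further point. They form a set of zero volume.

We regard a law with polynomial $F$ as a network of sums and
products. The list of monomials that occur in each equation is its
\emph{wiring}, and their coefficients are its \emph{weights}.

\begin{problem}[Robust realization]\label{pr:robust}
Find a finite wiring, a nonempty open set of weights and a nonempty
open set of initial states such that each of the resulting laws
solves Problem \ref{pr:exact} from each of these states.
\end{problem}

A nonzero polynomial cannot vanish on an open set. Such a law
therefore has no dead zone, and no gate that is completely closed
over a range of states.

\section{Main Results}\label{sec:main}

\subsection{Exact matching by a chaotic generator}

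The law is built from a vector field $G$ with a trapping box
$B\subset\Real^n$, called the \emph{generator}, a \emph{loading
curve} $c:I\to\inter B$, a \emph{readout} $h:B\to\Real^d$, and a
forgetting rate $\alpha>0$. These define the curve
\begin{equation}\label{eq:P}
P(a)=\int_0^\infty \exp(-\alpha u)\,h\big(\Phi_u(c(a))\big)\,du,
\qquad a\in I .
\end{equation}
Informally, the mismatch moves $a$ back and forth, and the rest of
the law keeps recomputing $P(a)$ with a precision suited to the
recent size of the mismatch.

Let $p\geq2$ be an even integer and abbreviate $E=\gamma e^p$. The
\emph{searching subsystem} is
\begin{equation}\label{eq:search}
\dot\gamma=-\gamma E,\qquad
\dot\lambda_1=E\lambda_2,\qquad
\dot\lambda_2=-E\lambda_1,\qquad
\dot\nu=E-\nu^5 .
\end{equation}
Here $\lambda$ is the oscillator of \cite{TTL}, $\gamma$ is a
decreasing gain, and $\nu$ is an envelope of the mismatch. The
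\emph{gating subsystem} is
\begin{equation}\label{eq:gates}
\begin{gathered}
\dot\mu_1=-\nu^4\mu_2,\qquad \dot\mu_2=\nu^4\mu_1,\qquad
\dot g_j=g_j(a_j-g_j)+\nu^4,\quad j=1,2,3,\\
a_1=\mu_1-\tfrac45,\qquad a_2=\mu_2-\tfrac45,\qquad
a_3=-\mu_1-\tfrac45 .
\end{gathered}
\end{equation}
The clock $\mu$ opens the three gates in turn. They switch the
\emph{evaluating subsystem} between loading, running and writing:
\begin{equation}\label{eq:core}
\begin{aligned}
\dot x&=\nu^3\big[g_1\,(c(\lambda_1)-x)+g_2\,G(x)\big],\\
\dot\rho&=\nu^3\big[g_1\,(1-\rho)-g_2\,\alpha\rho\big],\\
\dot q&=\nu^3\big[-g_1\,q+g_2\,\rho\,h(x)\big],\\
\dot{\hth}&=\nu^3g_3\,(q-\hth),
\end{aligned}
\end{equation}
where $x\in\Real^n$, $\rho\in\Real$ and $q,\hth\in\Real^d$. For $n=3$
the law has $2d+13$ variables. Initial states are taken from the open
set
\[
\mathcal V_\eta=\Big\{\gamma,\nu,g_1,g_2,g_3,\rho>0,\ \ x\in\inter B,\ \
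|\lambda_1^2+\lambda_2^2-1|<\eta,\ \ |\mu_1^2+\mu_2^2-1|<\eta\Big\},
\]
with $q$ and $\hth$ arbitrary. We always assume $0<\eta\leq\eta_0$,
where $\eta_0$ is a small absolute constant fixed in Appendix 2.

\begin{defn}\label{def:pert}
An $\eta$-perturbation of (\ref{eq:search})--(\ref{eq:core}) is
obtained in two steps. First, $G$, $h$ and $c$ are replaced by $C^1$
maps within distance $\eta$ of them in the $C^1$ norm. Second, after
substituting for $E$ and $a_j$ and multiplying out the brackets, each
term of each scalar equation is multiplied by its own constant from
$(1-\eta,1+\eta)$.
\end{defn}

\begin{thm}\label{thm:main}
Let $G$ be a smooth vector field on $\Real^3$ with a trapping box $B$
that contains a transverse homoclinic orbit. For every $d\geq1$ there
exist polynomial maps $h$ and $c$, numbers $\alpha,\eta>0$ and an even
integer $p$ with the following property. Every $\eta$-perturbation of
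(\ref{eq:search})--(\ref{eq:core}) solves Problem \ref{pr:exact} from
every initial state in $\mathcal V_\eta$. Moreover,
\[
\int_0^\infty e(t)^p\,dt<\infty .
\]
If $f(\cdot,\vartheta)$ is continuous and almost periodic for each
$\vartheta$, then the limit $\theta'$ of $\hth(t)$ satisfies
$f(t,\theta')=f(t,\theta)$ for all $t$.
\end{thm}
The proof is given in Appendices 1 and 2.

Theorem \ref{thm:main} solves Problem \ref{pr:robust}. Indeed, suspend
a horseshoe map of the disc in a solid torus inside a cube, and extend
the field so that the cube is trapping. Both hypotheses on $G$ persist
under $C^1$-small changes, so they hold for a polynomial
approximation of this field. With that generator the whole law is
polynomial, and every sufficiently small change of its weights is an
$\eta$-perturbation. The same generator serves for all $d$.

The powers of $\nu$ are explained in Table \ref{tab:scales}. A closed
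gate has size at most of order $\nu^2$. Acting at rate $\nu^3$ during
a cycle of length $\nu^{-4}$, it causes an error of order $\nu$. An
open gate acts for an effective time of order $1/\nu$, which is long
enough to complete its operation. We shall prove that, for some
$\beta>0$ and all large $t$,
\begin{equation}\label{eq:track}
|\hth(t)-P(\lambda_1(t))|\leq C\nu(t)^\beta .
\end{equation}
Here $P$ is the curve of the \emph{perturbed} law. The bound holds
even when a burst of mismatch raises $\nu$ in the middle of a cycle.
This is why no recurrence or excitation of the code is needed.

\begin{table}[ht]
\centering
\caption{Time scales of the law when $\nu$ is small}\label{tab:scales}
\vskip 3mm
\begin{tabular}{|l|c|c|}
\hline
Function & Variables & Time scale\\
\hline
Gating, away from switching & $g_1,g_2,g_3$ & $1$\\
Evaluation of the curve & $x,\rho,q,\hth$ & $\nu^{-3}$\\
Alternation of the three operations & $\mu$ & $\nu^{-4}$\\
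Improvement of precision & $\nu$ & $\nu^{-4}$\\
\hline
\end{tabular}
\end{table}

\subsection{The amount of instability that is necessary}

In \cite{TTL} the searching dynamics only has to be bounded and to
produce dense trajectories. Exact matching asks more of the generator.

\begin{thm}\label{thm:entropy}
Let $d\geq2$, and let $G$ be a smooth vector field on $\Real^n$ with a
trapping box $B$. Let $c:I\to\inter B$ be smooth, $h$ be $C^1$,
$\alpha>0$, and $p\geq2$ be even. If
(\ref{eq:search})--(\ref{eq:core}) solves Problem \ref{pr:exact} from
at least one state in $\mathcal V_{\eta_0}$, then
\[
\mathcal H(G)\geq d\,\alpha .
\]
\end{thm}

Each parameter thus costs at least $\alpha$ units of entropy. A
generator whose recurrent motions are periodic or quasi-periodic
cannot be used, whatever its dimension. Flows on surfaces have zero
entropy \cite{Young}, so the three variables of the generator in
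Theorem \ref{thm:main} cannot be reduced to two when $d\geq2$.

\section{Discussion}\label{sec:disc}

\subsection{Networks with fixed weights}

Theorem \ref{thm:main} says which parts of a prototype may be
approximated. The maps $G$, $h$ and $c$ need only be close in the
$C^1$ norm. They can therefore be replaced by sigmoidal networks with
one hidden layer \cite{HSW}, and the matching remains exact on the
infinite time interval. What we keep fixed is the multiplicative
structure of (\ref{eq:search})--(\ref{eq:core}). For networks that
contain these products, this establishes the suggestion of \cite{TTL}
with zero asymptotic error. If the outputs $\phi_0,\phi_1$ are fed to
the coincidence detectors of \cite{TTL}, then under the coupling
condition of Theorem 2 there the two detectors synchronize exactly.

\subsection{Unmodeled perturbations and changing images}

The proof of convergence uses three properties of the input $e$. It
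is bounded, it is uniformly continuous, and for some $M,L>0$ and all
$t\geq t_0\geq0$
\begin{equation}\label{eq:iss}
|e(t)|\leq M\exp\Big(-\frac{t-t_0}{\tau}\Big)
+L\int_{t_0}^t\exp\Big(-\frac{t-s}{\tau}\Big)|\hth(s)-\theta|\,ds .
\end{equation}
Suppose that a disturbance with a known bound $\Delta$ is added to
$\dot\phi_0$. Then $\|\phi_0-\phi_1\|_{\tau\Delta}$ has these
properties. With this signal as its input, the same law gives
convergent estimates and $\limsup|\phi_0-\phi_1|\leq\tau\Delta$.
If $\theta$ changes finitely many times, (\ref{eq:iss}) holds for its
final value with a larger $M$. The law then adapts again without
being reset.

\subsection{Limitations}

The result is an existence theorem. We give no estimates of $p$ or
$\eta$ and no bound on the recognition time, and we expect the search
to be slow. Definition \ref{def:pert} does not allow new terms outside
$G$, $h$ and $c$, such as a leak in the equations for $\lambda$.
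Ordinary integral feedback is subject to a similar restriction.
Noise of unknown size and persistently drifting parameters are not
covered. Finally, Theorem \ref{thm:entropy} concerns laws of the form
(\ref{eq:search})--(\ref{eq:core}). Whether every solution of Problem
\ref{pr:robust} with $d\geq2$ must contain a chaotic subsystem is left
open.

\section{Conclusion}

For Lipschitz, noise-free codes with constant parameters in a known
box, invariant template matching can be made exact by a finite
polynomial network with bounded state and imprecise fixed weights.
The network combines the error-driven search of \cite{TTL}, which
decides when to stop, with a chaotic flow, which makes every
parameter value a possible stopping point. The persistence of
hyperbolic dynamics under perturbation is what removes the need for
fine tuning.

\section*{Appendix 1. Robust space-filling curves}

We use the Smale--Birkhoff horseshoe in its first-return form; see
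\cite[Chapter III]{Moser} and \cite[Sections 5.2, 5.3]{GH}. Let $G$
be as in Theorem \ref{thm:main} and let $m\geq1$. There is a section
$\Sigma$, with coordinates $(\xi,\zeta)\in(-2,2)^2$, whose closure is a
disc in $\inter B$ transverse to $G$. There are also disjoint compact
sets $\Sigma_1,\dots,\Sigma_m\subset\Sigma$, near which the first-return
map $\Pi$ and the return time $T$ are smooth. Call a curve
\emph{horizontal} if it is the graph of a $C^1$ function $\zeta(\xi)$,
$|\xi|\leq1$, with $|\zeta|\leq1$ and $|\zeta'|\leq1$. These objects can
be chosen so that the following holds.

\begin{itemize}
\item[(H)] For each $j$, every horizontal curve has a subarc in
$\Sigma_j$ that $\Pi$ maps onto a horizontal curve, expanding the
coordinate $\xi$ by a factor of at least $2$. The same is true for the
continuation of $\Pi$ to every field sufficiently $C^1$-close to $G$.
The continuations of $\Pi$ and $T$ tend to $\Pi$ and $T$ in $C^1$ as the
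field tends to $G$ in $C^1$.
\end{itemize}

In the standard construction, $\Sigma$ is a small section at a
homoclinic point, with the $\xi$-axis in the unstable manifold and the
$\zeta$-axis in the stable one. The set $\Sigma_j$ is a thin strip of
points that make $N+j$ turns near the periodic orbit before
returning. For large $N$, property (H) follows from the inclination
lemma.

\begin{lem}\label{lem:fill}
Let $G$ be as in Theorem \ref{thm:main}. There exist polynomial maps
$h$ and $c$, a number $\alpha>0$, and a neighborhood of
$(G,h,c,\alpha)$ in $C^1\times C^1\times C^1\times\Real$ on which $B$
is trapping, $c(I)\subset\inter B$, and
\[
P\big([-3/4,3/4]\big)\supseteq\Theta .
\]
\end{lem}

{\it Proof.} Polynomials are dense in $C^1$, so it suffices to find
smooth $h$ and $c$ with such a neighborhood.

{\it 1. Choice of the data.} Take $m=2^d$ and let $v_1,\dots,v_m$ be
the vectors in $\{-1,1\}^d$. Choose $u_*>0$ so small that
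$(y,u)\mapsto\Phi_u(y)$ embeds $\overline\Sigma\times[-u_*,u_*]$ in
$\inter B$. Let $\chi_j$ be smooth functions with disjoint compact
supports in $\Sigma$ such that $\chi_j=1$ near $\Sigma_j$. Let $\omega$
be smooth, with support in $(0,u_*)$ and integral one. Define
\[
h(\Phi_u(y))=\omega(u)\sum_j\chi_j(y)v_j,\qquad
y\in\Sigma,\quad |u|\leq u_*,
\]
and $h=0$ elsewhere. Define $c(a)=\Phi_{-u_*}(y_a)$, where
$y_a\in\Sigma$ has coordinates $(3a/2,0)$.

Put
\[
V(y)=\int_0^{T(y)}\exp(-\alpha u)h(\Phi_u(y))\,du,\qquad
Q(y)=\exp(\alpha T(y)).
\]
Since $\Pi$ is a first-return map, for $\alpha=0$ we have $V=v_j$ and
$Q=1$ near $\Sigma_j$. Hence we can fix a small $\alpha>0$ and a
neighborhood of $(G,h,c,\alpha)$ on which (H) holds and
\begin{equation}\label{eq:VQ}
|V-v_j|,\quad |Q-1|,\quad |dV/d\xi|,\quad |dQ/d\xi|\ \leq\ 1/20
\end{equation}
along all subarcs of horizontal curves that lie in $\Sigma_j$.

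Shrink the neighborhood so that $B$ remains trapping,
$c(I)\subset\inter B$, the forgetting rate remains positive, and the
flow carries a subarc of $c([-3/4,3/4])$ onto a horizontal curve
$\Gamma_0$ in a time close to $u_*$. The unperturbed $h$ vanishes
along this initial passage. We may therefore assume that its integral
$V$ and factor $Q$, as functions of $\xi$ on $\Gamma_0$, satisfy
(\ref{eq:VQ}) with $0$ in place of $v_j$.

{\it 2. Steering the integral.} Fix data in this neighborhood and a
point $\theta\in\Theta$. We construct nested compact intervals
$I_0\supset I_1\supset\cdots$ in $[-3/4,3/4]$. The initial passage and
$l$ further returns will carry $c(I_l)$ diffeomorphically onto a
horizontal curve $\Gamma_l$, in time $u_l(a)$. Define the residual
\[
R_l=\exp(\alpha u_l)\Big(\theta-\int_0^{u_l}\exp(-\alpha u)
h(\Phi_u(c(a)))\,du\Big),
\]
and regard it as a function of $\xi\in[-1,1]$ on $\Gamma_l$. We maintain
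\begin{equation}\label{eq:R}
|R_l|\leq2,\qquad |dR_l/d\xi|\leq1/5 .
\end{equation}
For $l=0$ we have $R_0=Q(\theta-V)$, and (\ref{eq:R}) follows from
(\ref{eq:VQ}).

Given $R_l$, choose $j$ so that the components of $v_j$ have the signs
of those of $R_l(0)$, counting zero as positive. A component of $R_l$
that is nonnegative at $0$ takes values in $[-1/5,2]$, and the other
case is symmetric. Thus $|R_l-v_j|\leq6/5$ on $\Gamma_l$. The subarc
given by (H) for this $j$ defines $I_{l+1}$ and $\Gamma_{l+1}$. On it
\[
R_{l+1}\circ\Pi=Q\,(R_l-V).
\]
The right-hand side has norm at most
$\frac{21}{20}\cdot\frac54<2$. Its derivative in $\xi$ has norm at most
$\frac1{20}\cdot\frac54+\frac{21}{20}\cdot\frac14<\frac25$. Since $\Pi$
expands $\xi$ by at least $2$, (\ref{eq:R}) holds for $l+1$.

Let $a$ belong to all the $I_l$. Return times are bounded below, so
$u_l(a)\to\infty$. By (\ref{eq:R}), the integral up to $u_l(a)$ differs
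from $\theta$ by at most $2\exp(-\alpha u_l(a))$. Hence $P(a)=\theta$.
$\square$

\section*{Appendix 2. Proofs of the theorems}

We first put a perturbed law in a convenient form. Rescale $\rho$ and
the components of $q$ by constants close to one, and absorb constant
factors into $G,h,c,\alpha$ and the $a_j$. The evaluating subsystem
becomes, componentwise,
\begin{equation}\label{eq:normal}
\begin{aligned}
\dot x&=\nu^3[wg_1(c(\lambda_1)-x)+g_2G(x)],&
\dot\rho&=\nu^3[wg_1(1-\rho)-g_2\alpha\rho],\\
\dot q&=\nu^3[-wg_1q+g_2\rho h(x)],&
\dot{\hth}&=\nu^3wg_3(q-\hth),
\end{aligned}
\end{equation}
and we have
\[
\dot\gamma=-w\gamma E,\qquad \dot\nu=wE-w\nu^5,\qquad
\dot g_j=g_j(a_j-wg_j)+w\nu^4 .
\]
Each occurrence of $w$ stands for its own constant in $[1/2,2]$. From
now on $G,h,c,\alpha$ are the data in (\ref{eq:normal}), and $P$ is
their curve (\ref{eq:P}). These data tend to the unperturbed ones as
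$\eta\to0$.

Introduce the two clocks
\[
\sigma(t)=\int_0^tE\,ds,\qquad \psi(t)=\int_0^t\nu^4\,ds .
\]
The vectors $\lambda$ and $\mu$ are periodic functions of $\sigma$ and
$\psi$, respectively. They move on ellipses close to the unit circle,
with periods close to $2\pi$. Call a maximal interval of $\psi$ on which
$a_j\geq0$ a \emph{$j$-window}. Since $\arccos(4/5)<\pi/4$ and
$2\arccos(9/10)>1/2$, we can fix $\eta_0$ so that:

\begin{itemize}
\item[(O1)] the range of $\lambda_1$ over a period of $\sigma$ contains
$[-3/4,3/4]$ and lies in $I$;
\item[(O2)] the windows are disjoint and occur once per period, in the
cyclic order $1,2,3$, and each $j$-window contains an interval of
length $1/2$ on which $a_j\geq1/10$.
\end{itemize}

Let $\Lambda>0$ be a Lipschitz constant of $G$ on $B$, and let
$\beta\in(0,1]$ satisfy $\beta\Lambda\leq\alpha/2$. From
$\min\{1,y\}\leq y^\beta$ we obtain
\begin{equation}\label{eq:int}
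\int_0^\infty\exp(-\alpha u)\min\{1,\delta\exp(\Lambda u)\}\,du
\leq2\delta^\beta/\alpha\qquad(\delta>0).
\end{equation}
Together with Gronwall's inequality this gives
\begin{equation}\label{eq:holder}
|P(a)-P(a')|\leq C|a-a'|^\beta,\qquad a,a'\in I .
\end{equation}
Below, $C$ and the constants in $O(\cdot)$ may depend on the law and
on the solution, but not on time.

\medskip
{\it Proof of Theorem \ref{thm:main}.} Take the unperturbed
$h,c,\alpha$ from Lemma \ref{lem:fill}. Choose $\eta$ so small that the
data in (\ref{eq:normal}) lie in the neighborhood given by the lemma,
and that one value of $\beta$ serves for all of them. Choose an even
$p\geq5/\beta$. The proof has five steps. The first three establish
boundedness and estimate (\ref{eq:track}). They use neither Lemma
\ref{lem:fill}, nor the dimension of $x$, nor the size of $p$. The
last two show that the search stops and deduce convergence.

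{\it 1. Boundedness, and decay of $\nu$.} Consider the maximal
solution. The variables $\gamma,\nu,g_j,\rho$ remain positive, $\gamma$
does not increase, and $\lambda,\mu$ are bounded. Both terms in the
equation for $x$ point inward on the faces of $B$, so $x\in B$. Also
$\rho\leq\max\{1,\rho(0)\}$. Let $K_0=1+\max_B|h|/\alpha$ and
$W=|q_i|+K_0\rho$. The terms containing $g_2$ make a nonpositive total
contribution to $\dot W$. Hence, almost everywhere,
\[
\dot W\leq\nu^3g_1(2K_0-W/2).
\]
Thus $q$ is bounded, and so is $\hth$, whose components relax towards
those of $q$.

By admissibility of $f$, the functions $\phi_0$, $\phi_1$, $e$ and
$\dot e$ are bounded. Variation of constants in (\ref{eq:plant}) gives
(\ref{eq:iss}), with $M=1+\sup|e|$. It follows in turn that $E$, $\nu$
and the $g_j$ are bounded. So the solution exists and is bounded for
all $t\geq0$.

We claim that $\nu\to0$. If $\sigma\to\infty$, then
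$\gamma=\gamma(0)\exp(-w\sigma)\to0$. Hence $E\to0$, and the equation
for $\nu$ gives $\nu\to0$. If $\sigma$ is bounded, the same equation
gives $\int_0^\infty\nu^5dt<\infty$, and Barbalat's lemma applies.
Finally, $d(\nu^{-4})/dt\leq8$, so that $\nu^4\geq1/(C+8t)$ and
$\psi\to\infty$.

{\it 2. The gates.} Choose $t_1$ such that $\nu\leq1/4$ for
$t\geq t_1$. For these $t$ we have $|\dot a_j|\leq A\nu^4$ with a
constant $A$, and $d(\nu^2)/dt\geq-4\nu^6\geq-\nu^4/4$. We show that,
for a sufficiently large $K\geq4$,
\begin{equation}\label{eq:tube}
a_j/K-\nu^2\ \leq\ g_j\ \leq\ K\big((a_j)_++\nu^2\big),\qquad t\geq t_1 .
\end{equation}
Both inequalities hold at $t_1$ if $K$ is large.

Whenever $g_j$ is at or above the upper bound, we have
$a_j-wg_j\leq-g_j/4$, and so $\dot g_j\leq(2-K^2/4)\nu^4$. The
derivative of the upper bound is at least $-K(A+1)\nu^4$ almost
everywhere. For large $K$ the excess of $g_j$ over this bound therefore
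cannot grow.

Whenever $g_j$ is at or below the lower bound, we have
$a_j\geq Kg_j\geq wg_j$, and so $\dot g_j\geq\nu^4/2$. The derivative
of the lower bound is at most $(A/K+1/4)\nu^4$, which does not exceed
$\nu^4/2$ for $K\geq4A$. This proves (\ref{eq:tube}).

{\it 3. Evaluation of the curve.} We prove (\ref{eq:track}). Fix a
large $t$, and let $J$ be the interval of time that ends at $t$ and
covers three periods of $\mu$. Since $d\nu/d\psi\geq-2\nu$, there is a
constant $C$ such that
\[
\nu\leq\delta:=C\nu(t)\quad\text{on }J .
\]
The equation for $\nu$ then gives
\[
\int_JE\,ds\leq2\nu(t)+4\int_J\nu\,d\psi=O(\delta).
\]
Writing $a=\lambda_1(t)$, we conclude that $\lambda_1=a+O(\delta)$ on $J$.

Use $\psi$ as the independent variable. In (\ref{eq:normal}) this
replaces $\nu^3g_j$ by $b_j=g_j/\nu$. By Step 1, $\delta$ is small when
$t$ is large. Hence (\ref{eq:tube}) and (O2) give, on $J$,
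\begin{equation}\label{eq:b}
b_j\leq K\delta\ \text{ outside the $j$-windows},\qquad
\int b_j\,d\psi\geq\frac1{40K\delta}\ \text{ over a full $j$-window}.
\end{equation}

Consider a cycle in $J$ that begins with a full $1$-window. During
that window each component $y$ of $(x,\rho,q)$ satisfies
\[
dy/d\psi=wb_1\big(y_*+O(\delta)-y\big)+O(\delta),
\]
where $y_*$ is the corresponding component of $(c(a),1,0)$. By
variation of constants and (\ref{eq:b}), at the end of the window
\[
(x,\rho,q)=(c(a),1,0)+O(\delta).
\]

From that moment until the next $1$-window, or until $t$ if this comes
first, put $u=\int b_2\,d\psi$, starting from $u=0$. On this stretch,
whose length in $\psi$ is bounded,
\[
\begin{gathered}
dx=G(x)\,du+O(\delta)\,d\psi,\qquad
d\rho=-\alpha\rho\,du+O(\delta)\,d\psi,\\
dq=\rho h(x)\,du+O(\delta)\,d\psi .
\end{gathered}
\]
Gronwall's inequality and the boundedness of $B$ yield
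\[
|x-\Phi_u(c(a))|\leq C\min\{1,\delta\exp(\Lambda u)\}.
\]
The difference $r=\rho-\exp(-\alpha u)$ is initially $O(\delta)$ and
satisfies $d|r|\leq-\alpha|r|\,du+C\delta\,d\psi$. Therefore
$\int|r|\,du=O(\delta)$, however large $u$ becomes. Combining these
bounds with (\ref{eq:int}), we find
\[
q=\int_0^u\exp(-\alpha u')h(\Phi_{u'}(c(a)))\,du'+O(\delta^\beta).
\]
After the $2$-window we have $u\geq1/(40K\delta)$, so the missing tail
of (\ref{eq:P}) is $O(\delta)$. Thus
\begin{equation}\label{eq:q}
q=P(a)+O(\delta^\beta)
\end{equation}
throughout the part of the following $3$-window that lies in $J$.

The last $3$-window completed by time $t$ belongs to a cycle contained
in $J$. By (\ref{eq:b}) and (\ref{eq:q}), at its end
$\hth=P(a)+O(\delta^\beta)$. Until the next $3$-window, $\hth$ changes
by $O(\delta)$. If $t$ lies inside that next window, then during it
each component of $\hth$ relaxes towards values that again satisfy
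(\ref{eq:q}). In both cases $\hth(t)=P(a)+O(\delta^\beta)$, which is
(\ref{eq:track}).

{\it 4. The search stops.} Suppose that $\sigma\to\infty$, so that
$\gamma\to0$. Let $t_0$ be so large that (\ref{eq:track}) and $\nu<1$
hold for $t\geq t_0$. By Lemma \ref{lem:fill}, (O1) and periodicity,
there is a value $\sigma^*>\sigma(t_0)+1$ of the search clock at which
$P(\lambda_1)=\theta$. Put
\[
D(t)=\min\{1,\sigma^*-\sigma(t)\}.
\]
As a function of $\sigma$, $\lambda_1$ is bounded and Lipschitz. So
(\ref{eq:track}) and (\ref{eq:holder}) give a constant $C_0$,
independent of $t_0$ and $\sigma^*$, such that
\begin{equation}\label{eq:cone}
|\hth-\theta|\leq C_0D^\beta\quad\text{whenever }t\geq t_0
\text{ and }\nu\leq D .
\end{equation}
Let $C_1=2(M+2\tau LC_0)$. We may assume that $t_0$ was chosen so
large that
\[
\kappa:=\gamma(t_0)C_1^p<\min\{1/6,\,1/(2\tau)\}.
\]
We claim that, for all $t\geq t_0$,
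\begin{equation}\label{eq:boot}
\nu<D,\qquad |e|<C_1D^\beta .
\end{equation}
This holds at $t_0$, where $D=1$. Suppose that it first fails at $t_2$.
On $[t_0,t_2]$ we have $D\geq\nu>0$, and $\beta p\geq5$ implies
$E\leq\kappa D^5$. Hence $\dot D\geq-D/(2\tau)$ almost everywhere, and
\[
D(s)^\beta\leq D(t)^\beta\exp\Big(\frac{t-s}{2\tau}\Big),\qquad
t_0\leq s\leq t\leq t_2 .
\]
Substituting this and (\ref{eq:cone}) into (\ref{eq:iss}), and using
$D(t_0)=1$, we obtain
\[
|e(t)|\leq(M+2\tau LC_0)D(t)^\beta=\tfrac12C_1D(t)^\beta .
\]
So the second inequality in (\ref{eq:boot}) still holds at $t_2$, and
necessarily $\nu(t_2)=D(t_2)<1$. But at that moment
\[
\frac{d}{dt}(\nu-D)\leq3E-\frac{\nu^5}{2}
\leq\Big(3\kappa-\frac12\Big)\nu^5<0 .
\]
This is impossible for a function that reaches zero from below, and
(\ref{eq:boot}) follows. In particular $D>0$, that is,
$\sigma(t)<\sigma^*$ for all $t\geq t_0$. This contradicts
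$\sigma\to\infty$.

{\it 5. Convergence.} Since $\sigma$ is bounded, $\gamma$ is bounded away
from zero, and $\int_0^\infty e^p\,dt<\infty$. As $e$ and $\dot e$ are
bounded, Barbalat's lemma gives $e\to0$. The monotone function $\sigma$
converges, and so does $\lambda_1$. By (\ref{eq:track}) and $\nu\to0$,
the estimate $\hth$ converges to $\theta'=P(\lim\lambda_1)$.

Finally, integrating (\ref{eq:plant}) shows that, for each $T>0$,
\[
\int_t^{t+T}\big(f(s,\theta)-f(s,\theta')\big)\,ds\to0
\qquad(t\to\infty).
\]
For almost periodic codes this integral is almost periodic in $t$, so
it vanishes identically. Dividing by $T$ and letting $T\to0$ gives
$f(t,\theta')=f(t,\theta)$. $\square$

\medskip
{\it Proof of Theorem \ref{thm:entropy}.} We show that $P$ must fill
$\Theta$, and then compare this with the rate at which the flow can
stretch a curve.

{\it 1. The curve fills the box.} Let $\theta\in\Theta$ and take
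$f(t,\vartheta)=|\vartheta-\theta|$. By hypothesis $\hth\to\theta$.
Steps 1--3 above apply and give $\hth-P(\lambda_1)\to0$. Since $P(I)$
is compact, $\theta\in P(I)$. Thus $\Theta\subseteq P(I)$.

{\it 2. Growth of length.} Yomdin's theorem \cite{Yomdin} states that,
under a smooth self-map of a compact manifold, the exponential growth
rate of the length of the iterates of a smooth compact arc is at most
the topological entropy.

To apply it, place the origin at the center of $B$. In a thin layer
outside $B$, interpolate between $G(x)$ and $-x$, and use $-x$ beyond
this layer. The new field points inward on all dilates $sB$, $s\geq1$,
and extends smoothly to the sphere $\Real^n\cup\{\infty\}$. Its
nonwandering set lies in $B\cup\{\infty\}$, so its entropy is
$\mathcal H(G)$. Hence, for every $\chi>\max\{\mathcal H(G),\alpha\}$,
the arc $\Phi_u\circ c$ has length at most $C\exp(\chi u)$ for all
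$u\geq0$.

{\it 3. Counting.} Let $P_T$ be the integral (\ref{eq:P}) truncated at
$T$. Since $h$ is Lipschitz, the arc $P_T$ has length at most
$C\exp((\chi-\alpha)T)$. Also $|P-P_T|\leq C\exp(-\alpha T)$.
Therefore $P(I)$ is covered by at most $C\exp(\chi T)$ cubes of side
$C\exp(-\alpha T)$. Comparing volumes with $\Theta$ gives
\[
2^d\leq C\exp\big((\chi-d\alpha)T\big)\qquad\text{for all }T>0,
\]
so $\chi\geq d\alpha$. It follows that
$\max\{\mathcal H(G),\alpha\}\geq d\alpha$. As $d\geq2$, this means
$\mathcal H(G)\geq d\alpha$. $\square$

\end{document}
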